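# Genericity in Linear Conic Programming with a Bounded Number of Random Bits per Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genericity theorems for conic programs discard a null set, so they say nothing about integer data. We prove discrete versions of them. Take a program with $n$ variables over a cone in $\mathbb R^m$, where $\delta m\le n\le m$ and $m$ is large. Add to each entry an independent centered random integer with $N$ equally spaced values. The unperturbed data may have spectral norm up to a constant multiple of that of the noise.

We show that for every $L$, a constant $N$ independent of the dimension and of the cone has the following effect. With probability at least $1-e^{-Lm}$, each of the primal and the dual is infeasible or satisfies Slater's condition, and this survives perturbations of size $e^{-O(m)}$. This holds for every proper cone. For products of orthants, second-order cones and semidefinite cones, optimal solutions are also unique, nondegenerate and strictly complementary. For the semidefinite cone, $N=2$ already gives an exponentially small failure probability, which is false for linear programs. In this model, exact semidefinite feasibility is therefore decidable in expected polynomial time with a constant number of random bits per entry.

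**Keywords:** conic optimization • generic properties • Slater's condition • strict complementarity • stability • discrete smoothed analysis

## 1. Introduction

We study the primal-dual pair

$$\max c^Tx\quad\text{s.t. } B-Ax\in\mathcal K,\tag{P}$$

$$\min\langle B,Y\rangle\quad\text{s.t. } A^TY=c,\quad Y\in\mathcal K^*,\tag{D}$$

where $A\in\mathbb R^{m\times n}$ and $\mathcal K\subset\mathbb R^m$ is a proper cone, i.e., closed, convex, pointed and full-dimensional. An instance is a triple $Q=(A,B,c)$. Its norm $\|Q\|$ is the largest of the spectral norms of $A$, $B$ and $c$. In semidefinite programming (SDP), $\mathcal K=\mathcal S_k^+$, $m=k(k+1)/2$, and the coordinates are the upper triangular entries.

Dür, Jargalsaikhan and Still [6] showed that, for every cone, almost every feasible program satisfies Slater's condition; see also Schurr et al. [18]. Uniqueness, nondegeneracy and strict complementarity hold almost everywhere by Alizadeh et al. [1] and Pataki and Tunçel [14]. For SDP they hold on an open set of full measure [6].

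All integer instances together form a null set. So these theorems leave open whether the same properties are typical for data with few digits. We ask this question in the following model, with $\delta\in(0,1]$ and $\kappa\ge1$ fixed.

**Model (M).** Let $N\ge2$ and $\delta m\le n\le m$, and let $Q^0$ be any instance with $\|Q^0\|\le\kappa N\sqrt m$. The instance $Q$ arises by adding to each entry of $Q^0$ an independent variable that is uniform on the $N$ integers $-(N-1),-(N-3),\dots,N-1$.

For large $m$ we obtain three results in this model.

- For a sufficiently large constant $N$ and **every proper cone**, Slater's condition holds for each feasible program, outside an event of exponentially small probability. For the standard cones, so do uniqueness, nondegeneracy and strict complementarity when both programs are feasible (Theorem 1).
- For SDP, **one bit per entry** suffices. The probability of lying within $\varepsilon=e^{-\gamma m}$ of a bad instance is at most $e^{o(m)}\varepsilon$ for all small $\gamma>0$ (Theorem 2).
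- Exact SDP feasibility is decidable in expected polynomial time for a sufficiently large constant $N$ and integer $Q^0$ (Corollary 1).

For continuous noise, the distance to ill-posedness has been analyzed by Dunagan et al. [5] and Amelunxen and Bürgisser [2]. The closest discrete result is due to Tang and Lim [20]. They prove that $O(\log k)$ random bits per entry make SDP feasibility decidable in expected polynomial time. Their theorem allows arbitrary rational $Q^0$ and every $n<m$, and it perturbs only $A$. In these respects it is more general than ours. Within (M), we reduce the number of bits to a constant, admit arbitrary cones, and control optimal solutions as well as feasibility.

For linear equations, the analogous statement is that a random sign matrix is singular with exponentially small probability (Kahn et al. [11]). We use several ideas from that subject. The division of vectors into sparse, resonant and spread ones comes from Rudelson and Vershynin [17], and the sumset argument from Halász [10]. Averaging over the vector instead of the matrix is due to Tikhomirov [21]. Campos et al. [4] combined it with a rank decomposition to handle entries that occur in two equations, as ours do.

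Two further points are needed here. First, monotonicity of the optimality conditions replaces the nets of approximate solutions by an integral that can be estimated for every cone. Second, the same integral has total mass one for every data set. This allows a comparison with Gaussian data that loses only $e^{o(m)}$, which is what the case $N=2$ requires.

Section 2 describes the bad instances and derives the integral. Section 3 proves the probabilistic estimate. Section 4 treats arbitrary cones, Section 5 treats SDP, and Section 6 gives the algorithmic consequence.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean norms and cardinalities, and $V_d(r)$ for the volume of a ball of radius $r$ in $\mathbb R^d$. Asymptotic statements refer to $m\to\infty$ with $N$ and all other parameters fixed. They are uniform in $n$, $\mathcal K$ and $Q^0$. The constant $C$ may change from line to line.

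In Sections 2–5 we divide the data by the standard deviation $s_N\in[N/2,N]$ of the noise. The noise then has variance one and is bounded by $\sqrt3$. We denote the noise in $A$ by $\Xi$ and put $H=A/\sqrt m$.

### 2.1. Bad Instances

A pair $X\in\mathcal K$, $Y\in\mathcal K^*$ with $\langle X,Y\rangle=0$ is *strictly complementary* if
$$X\in\operatorname{ri}(\mathcal K\cap Y^\perp)\quad\text{and}\quad Y\in\operatorname{ri}(\mathcal K^*\cap X^\perp).$$
It is *nondegenerate* if $\operatorname{span}(\mathcal K\cap Y^\perp)\cap\operatorname{im}A=\{0\}$ and $\operatorname{span}(\mathcal K^*\cap X^\perp)\cap\ker A^T=\{0\}$.

**Definition 1.** Let $\Sigma_0$ be the union of the boundaries of the set of primal feasible instances and the set of dual feasible instances. These are the ill-posed instances of Renegar [16]. Let $\Sigma$ consist of $\Sigma_0$ and all other instances having an optimal pair $(X,Y)$, $X=B-Ax$, that is not strictly complementary.

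**Lemma 1.** *If $Q\notin\Sigma_0$, each of* (P) *and* (D) *is infeasible or satisfies Slater's condition. If both are feasible, their values are equal and attained. If moreover $Q\notin\Sigma$, the optimal solutions are unique, nondegenerate and strictly complementary.*

**Proof.** A feasible program stays feasible near $Q$. Subtracting a small interior point of $\mathcal K$ from $B$ gives the primal Slater condition. Subtracting from $c$ the image under $A^T$ of a small interior point of $\mathcal K^*$ gives the dual one, and in this case $A^T$ is onto. Conic duality yields the second claim.

Fix an optimal $Y$ and put $\mathcal F=\mathcal K\cap Y^\perp$. The optimal slacks are the points of $\mathcal F$ in the affine space $(B+\operatorname{im}A)\cap\operatorname{span}\mathcal F$. If $Q\notin\Sigma$, they all lie in $\operatorname{ri}\mathcal F$. They then form an open and closed subset of this space, and so fill it. Since $\mathcal K$ is pointed, the space is a single point. This gives uniqueness of $x$ and the first nondegeneracy condition. The dual argument is the same. □

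### 2.2. Witnesses

For $Z\in\mathbb R^m$, let $Y$ be its projection onto $\mathcal K^*$ and let $X=Y-Z$. This parametrizes the complementary pairs. Let $\mathcal N$ be the set of $Z$ whose pair is not strictly complementary.

For $w=(x,Z)$ and parameters $\omega=(x_0,y_0,\sigma_1,\sigma_2)$ define
$$F(w)=\Big(\frac{A^TY-y_0c}{\sqrt m},\ \frac{x_0B-Ax}{\sqrt m}-X\Big),\qquad g(w)=\sigma_1\langle B,Y\rangle-\sigma_2c^Tx .$$
We require $\max(|\sigma_1|,|\sigma_2|)=1$. Each entry of $\omega$ must be $0$ or $\pm2^l$ with $l\in\mathbb Z$ and $2^{-m^2}\le2^l\le2\sqrt m$. There are only polynomially many $\omega$, so we fix one and leave the union bound implicit.

**Definition 2.** The point $w$ is an *$\varepsilon$-witness* if $|F(w)|\le\varepsilon$, $|g(w)|\le\varepsilon$, and the norms of $(x,x_0)$ and $(Y,y_0)$ lie in $[\sqrt m/2,4\sqrt m]$.

**Lemma 2.** *Fix $\gamma>0$ and put $\varepsilon=me^{-\gamma m}$. If $\operatorname{dist}(Q,\Sigma_0)\le e^{-\gamma m}$, then for some $\omega$ there is a segment of length one consisting of $\varepsilon$-witnesses. If $\operatorname{dist}(Q,\Sigma\setminus\Sigma_0)\le e^{-\gamma m}$, then for some $\omega$ there is an $\varepsilon$-witness with $Z\in\mathcal N$.*

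**Proof.** It suffices to find exact witnesses for a nearby bad instance, and then to replace parameters of modulus below $2^{-m^2}$ by zero.

On the primal boundary, take limits of normalized feasible points and of separating vectors. This gives $(x,x_0)\ne0$ and $0\ne Y\in\mathcal K^*$ with
$$x_0\ge0,\qquad x_0B-Ax\in\mathcal K,\qquad A^TY=0,\qquad\langle B,Y\rangle\le0.$$
Hence $x_0\langle B,Y\rangle=0$, and we put $y_0=0$. On the dual boundary we similarly get $x\neq0$ and $(Y,y_0)\ne0$ with $Y\in\mathcal K^*$, $y_0\ge0$, $A^TY=y_0c$, $-Ax\in\mathcal K$ and $c^Tx\ge0$. Hence $y_0c^Tx=0$, and we put $x_0=0$.

In both cases $X=(x_0B-Ax)/\sqrt m$ is complementary to $Y$, and $F=0$. Scale $(x,x_0,X)$ and $(Y,y_0)$ separately so that both norms lie in $[\sqrt m,2\sqrt m]$ and $x_0,y_0$ are zero or powers of two. One of three cases occurs.

- If $y_0=\langle B,Y\rangle=0$, take $\sigma=(1,0)$ and multiply $Y$ by all factors in $[1,2]$.
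- If $x_0=c^Tx=0$, take $\sigma=(0,1)$ and multiply $(x,X)$ by these factors.
- Otherwise $x_0=y_0=0$. Choose the scaling so that $\langle B,Y\rangle/c^Tx=\pm2^l$, choose $\sigma$ with $g=0$, and multiply $w$ by these factors.

For an instance in $\Sigma\setminus\Sigma_0$, start from the offending optimal pair with $x_0=y_0=1$. Scale as before and take $\sigma$ proportional to $(x_0,y_0)$. □

### 2.3. Counting Witnesses by an Integral

Put $u=(x,Y)$ and let $P=\partial Y/\partial Z$. This matrix exists almost everywhere, is symmetric, and satisfies $0\preceq P\preceq I$. For $0<\mu\le1$ put $P_\mu=I-P+\mu P$ and $R=PP_\mu^{-1}$. A Schur complement shows that $w\mapsto F(w)+\mu u$ has Jacobian determinant
$$\Delta(A,Z)=\det P_\mu\cdot\det(\mu I+H^TRH).\tag{1}$$

**Lemma 3.** (a) *For all data and every probability density $p$ on $\mathbb R^{m+n}$, we have $\int\Delta\cdot p(F+\mu u)\,dw=1$.*

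(b) *Let $U$ be the ball of radius $(2+\|H\|)r/\mu$ about any point $w_0$. Then*
$$\int_U\Delta\cdot\mathbf 1\{|F(w)-F(w_0)|\le r\}\,dw\ge V_{m+n}(r).$$

**Proof.** The pairs $(u,F(w))$ form the graph of a skew affine map plus the normal cone map of $\mathbb R^n\times\mathcal K^*$. This operator is maximal monotone. By Minty's theorem [13], the Lipschitz map $F+\mu u$ is a bijection. The area formula gives (a).

Suppose $|F(w)-F(w_0)+\mu(u-u_0)|\le r$. Monotonicity gives $|F(w)-F(w_0)|^2+\mu^2|u-u_0|^2\le r^2$. Then $|X-X_0|\le r+\|H\|r/\mu$, so $w\in U$. The area formula now gives (b). □

## 3. A Two-Sided Littlewood–Offord Estimate

Each entry of $\Xi$ occurs in one primal and one dual equation. In this section we bound the probability that both systems nearly hold. Here $C$ may depend on $N$, but the constants $\beta_0,\dots,\beta_3$ do not.

Put $h=\pi s_N$. The noise has spacing $2\pi/h$ and characteristic function $\psi(t)=\sin(N\pi t/h)/(N\sin(\pi t/h))$. Define
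$$[\![t]\!]^2=\log\big(1+(h/\pi)^2\sin^2(\pi t/h)\big),\qquad[\![v]\!]^2=\sum_i[\![v_i]\!]^2,\qquad|v|_0^2=\sum_i\min(v_i^2,1).$$
Then $\operatorname{dist}(t,h\mathbb Z)/C\le[\![t]\!]\le\operatorname{dist}(t,h\mathbb Z)$. For a small absolute constant $\beta_1>0$, the function $\chi(t)=\exp(-\beta_1[\![t]\!]^2)$ satisfies $|\psi|\le\chi^2$.

Since $\log(1+\cdot)$ is a Bernstein function, $[\![t]\!]^2$ is negative definite. Hence $[\![\cdot]\!]$ obeys the triangle inequality, and $\chi$ is a characteristic function.

**Definition 3.** Let $q=\lfloor n/500\rfloor$. A vector $v$ is *$(\alpha,T)$-spread* if there is a set $I_0$ of at most $q$ indices with the following property. For each $\varphi\in(0,T]$, at least $\alpha m$ indices $i\in I_0$ satisfy
$$\operatorname{dist}(\varphi v_i,h\mathbb Z)\ge\alpha\min(\varphi,h).$$

We always assume $T\ge\tau$ for a fixed $\tau>0$. Then spreadness is *robust*: moving $v$ by at most $m^{0.45}/T$, or deleting $o(m)$ coordinates, costs at most a factor two in $\alpha$.

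Fix $\alpha$ and put $\beta=\log(1+h^2)$. There is $\beta_0=\beta_0(\alpha)\in(0,1]$ such that every $(\alpha/4,T)$-spread vector satisfies
$$[\![\varphi v_{I_0}]\!]^2\ge\beta_0m\log\big(1+\min(|\varphi|,h)^2\big)\qquad(|\varphi|\le T).\tag{2}$$
From now on let
$$\tau\le T\le e^{\beta_2\beta m},\qquad r=m^{0.4}/T,\qquad r'=(1+1/m)r,\tag{3}$$
where $\beta_2=\beta_2(\alpha,\delta)>0$ is sufficiently small. For every shift $z$,
$$\int_{|\varphi|\le T/2}\exp\big(-\beta_1[\![z+\varphi v_{I_0}]\!]^2/8\big)\,d\varphi\le C/\sqrt m.\tag{4}$$
Indeed, if $\varphi_0$ maximizes the integrand, then $[\![(\varphi-\varphi_0)v_{I_0}]\!]\le2[\![z+\varphi v_{I_0}]\!]$, and (2) applies. For a noise vector $\xi$, Esseen's inequality and (4) give
$$\mathbb P(|\langle\xi,v\rangle-t|\le\varrho)\le C\varrho/\sqrt m\qquad(t\in\mathbb R,\ \varrho\ge2/T).\tag{5}$$

**Lemma 4.** *Assume* (3). *Let $|I|\le m$, $0.95n\le|J|\le n$ and $d=|I|+|J|$. Let $x\in\mathbb R^J$ and $y\in\mathbb R^I$ be $(\alpha/2,T)$-spread, with norms at most $5\sqrt m$ and entries of modulus at most $m^{0.1}$. For $I\times J$ matrices put $\mathcal LM=(M^Ty,-Mx)/\sqrt m$. Let $\Lambda\perp\ker\mathcal L$ have Frobenius norm $O(\sqrt m)$ and entries $O(m^{-0.1})$.*

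*Then every ball $\mathcal B$ of radius $r'$ containing $\mathcal L\Lambda$ satisfies*
$$\mathbb P(\mathcal L\,\Xi_{IJ}\in\mathcal B)\le e^{o(m)}\,T\,V_d(r)\,\big(\Gamma+\rho(x,y)\big),$$
*where*
$$\Gamma=(2\pi|x|^2/m)^{-|I|/2}(2\pi|y|^2/m)^{-|J|/2}e^{-|\Lambda|^2/2}.$$
*The remainder $\rho\ge0$ does not depend on $\Lambda$ or $\mathcal B$, and $\int_{|x|\le5\sqrt m}\rho(x,y)\,dx\le m^{-n/500}$ for each $y$.*

**Proof.** *Step 1: Fourier reduction.* Tilt the law of $\Xi_{IJ}$ by $e^{\langle\Lambda,\Xi_{IJ}\rangle}$. On our event,
$$\langle\Lambda,\Xi_{IJ}\rangle=|\Lambda|^2+O(r\sqrt m),$$
while $\log\mathbb Ee^{\langle\Lambda,\Xi_{IJ}\rangle}=|\Lambda|^2/2+o(m)$. So the probability is $e^{-|\Lambda|^2/2+o(m)}$ times the tilted probability.

The tilted characteristic functions satisfy $1-|\psi_{ij}|^2=(1+o(1))(1-|\psi|^2)$ uniformly. Hence $|\psi_{ij}|\le\chi$, and $|\psi_{ij}(t)|\le e^{-(1-o(1))t^2/2}$ for $t=o(1)$.

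Put $T'=m^{-0.2}T$. Let $\eta$ have i.i.d. coordinates with finite variance and characteristic function supported in $[-1,1]$. Add $\eta/(T'\sqrt m)$ to $\mathcal L\,\Xi_{IJ}$. With probability at least $1/2$ this vector has norm $O(m^{-0.2}r)$. By Fourier inversion, the tilted probability is at most $e^{o(m)}V_d(r)$ times
$$\Big(\frac{\sqrt m}{2\pi}\Big)^d\int_{[-T',T']^d}\prod_{i,j}|\psi_{ij}(\theta_ix_j+y_i\varphi_j)|\,d\theta\,d\varphi.\tag{6}$$

Let $I_0$ be the first set that certifies spreadness of $y$, and write $\bar y=y_{I_0}$. On $\mathbb R^{I_0}$ define
$$f(z)=\sqrt m\int(2-|\varphi|/T')_+\prod_{i\in I_0}\chi(z_i+\varphi y_i)\,d\varphi,\qquad\bar f(\theta)=\mathbb Ef(G\theta),$$
with $G$ a standard Gaussian scalar. By (4),
$$f(z)\le Ce^{-\beta_1D(z)^2/2},\qquad D(z)=\min_{|\varphi|\le2T'}[\![z+\varphi\bar y]\!].\tag{7}$$
Let $\mathcal M$ be the set of $\theta\in[-T',T']^{I_0}$ with $\bar f(\theta)\le m^{-0.01}$.

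*Step 2: the part of* (6) *with $\theta_{I_0}\in\mathcal M$.* Integrate first over the $\theta_i$ with $i\notin I_0$, using (4), and then over $\varphi$. This part is at most
$$\rho(x,y):=C^mm^{q/2}\int_{\mathcal M}\prod_{j\in J}f(x_j\theta)\,d\theta.$$
Put $n'=\lceil n/2\rceil$. We will show that
$$\int_{[-T',T']^{I_0}}\bar f^{\,n'}d\theta\le C^m.\tag{8}$$
On $\{|x|\le5\sqrt m\}$, Lebesgue measure is at most $C^m$ times Gaussian measure. So (8) yields
$$\int\rho\,dx\le C^mm^{q/2}\int_{\mathcal M}\bar f^{\,|J|}d\theta\le C^mm^{0.001n-0.004n}\le m^{-n/500}.$$

The Fourier transforms of $\chi$ and of the triangular weight are nonnegative. Thus there is a positive measure $\nu$ of mass $f(0)\le C$ with
$$f(z)=\int\cos\langle\zeta,z\rangle\,d\nu(\zeta),\qquad\bar f(\theta)=\int e^{-\langle\zeta,\theta\rangle^2/2}\,d\nu(\zeta).$$
Put $\varepsilon=\beta_0/20$ and define $\lambda\in(0,h]$ by $\log(1+\lambda^2)=\varepsilon\beta$. We claim that, for some $\beta_3=\beta_3(\alpha)>0$, every orthogonal projection $\Pi$ of rank $l$ satisfies
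$$\nu\{|\Pi\zeta|\le1/\lambda\}\le Ce^{-\beta_3\beta l}.\tag{9}$$

By passing to a subspace and decreasing $\beta_3$, we may assume $1\le l\le\varepsilon m$. The left side is at most $2\,\mathbb Ef(z)$, where $z=\lambda\Pi G$ and $G$ is now a standard Gaussian vector. Outside an event of probability $e^{-\beta l}$ we have $|\Pi G|^2\le4l(1+\beta)$. Then $[\![z]\!]^2\le Cl$, and by concavity
$$[\![z]\!]^2\le m\log\big(1+4\varepsilon(1+\beta)\lambda^2\big)\le5\varepsilon\beta m.$$
By (2), all $\varphi$ with $C'\sqrt{l/m}\le|\varphi|\le T$ then satisfy $[\![\varphi\bar y]\!]^2\ge\max(4[\![z]\!]^2,\beta_0\beta l)$, if $C'$ is large. By the triangle inequality and (4), these $\varphi$ contribute at most $Ce^{-\beta_0\beta_1\beta l/8}$ to $f(z)$.

For the other $\varphi$ we use the geometric Brascamp–Lieb inequality [3]. It says that if unit vectors $e_i$ satisfy $\sum p_ie_ie_i^T=\Pi$ with $p_i>0$, then for nonnegative functions $f_i$,
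$$\mathbb E\prod_if_i(\langle G,e_i\rangle)^{p_i}\le\prod_i\big(\mathbb Ef_i(G_1)\big)^{p_i}.$$
Apply it to the normalized nonzero columns of $\Pi$, so that $p_i=\Pi_{ii}$ and $\sum p_i=l$. Take $f_i(t)=\chi(\lambda\sqrt{p_i}\,t+\varphi y_i)^{1/p_i}$. Bernoulli's inequality gives
$$f_i(G_1)\le(1+\lambda^2W_i^2)^{-\beta_1},\qquad W_i=\frac{\operatorname{dist}(\lambda\sqrt{p_i}\,G_1+\varphi y_i,h\mathbb Z)}{2\lambda\sqrt{p_i}}.$$
Since $\lambda\le h$, the ratio $\mathbb P(W_i\le t)/t$ is bounded by an absolute constant. Hence $\mathbb Ef_i(G_1)\le(1+\lambda^2)^{-\beta'}$ with an absolute $\beta'>0$. These $\varphi$ therefore contribute at most $C\sqrt l\,e^{-\beta'\varepsilon\beta l}$ to $\mathbb Ef(z)$. This proves (9).

Now expand $\bar f^{\,n'}$ as an integral over $\zeta_1,\dots,\zeta_{n'}$. Go through these vectors in order, and accept one if its distance from the span of those already accepted exceeds $1/\lambda$. Suppose the final span has codimension $l$. Integration in Gram–Schmidt coordinates bounds the $\theta$-integral by $C^q(2T'\sqrt q)^l$. At least $n'-q\ge n/3$ vectors were rejected, so by (9) such sequences have total mass at most $C^me^{-\beta_3\beta ln/3}$. Summing over $l$ gives (8), provided $\beta_2\le\beta_3\delta/4$.

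*Step 3: the complement of $\mathcal M$.* We show that $\bar f(\theta)>m^{-0.01}$ implies
$$|\theta-t\bar y|_0\le m^{0.03}\quad\text{for some }t\text{ with }|t|\le m^{0.03}T'.\tag{10}$$
By (7), the set $\{s:D(s\theta)\le\log m\}$ meets some unit interval in a compact set of measure at least $1/\ell$, where $\ell=O(m^{0.01})$ is an integer. Translate this compact set so that its minimum is $0$, and call its maximum $s_*\in[1/\ell,1]$.

On a circle of total measure one, nonempty compact sets satisfy $\operatorname{meas}(E+E')\ge\min(1,\operatorname{meas}E+\operatorname{meas}E')$ (Kneser [12]). So the $\ell$-fold sum of our set covers $\mathbb R/s_*\mathbb Z$. Every $s\in[0,s_*]$ is thus a signed sum of at most $2\ell$ of its elements. Hence there is $\varphi(s)$ with
$$|\varphi(s)|\le8\ell T',\qquad[\![s\theta+\varphi(s)\bar y]\!]\le4\ell\log m.$$
By (2), for $s+s'\le s_*$ we have
$$|\varphi(s+s')-\varphi(s)-\varphi(s')|\le\epsilon_1:=C\ell(\log m)/\sqrt m.$$

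Put $t=-\varphi(s_*)/s_*$ and $\Psi=\sup_s|\varphi(s)+ts|$. Doubling $s$ shows that $|\varphi(s)+ts|\le(\Psi+\epsilon_1)/2$ for $s\le s_*/2$. Passing from $s$ to $s_*-s$ costs at most $\epsilon_1$. So $\Psi\le3\epsilon_1$, and $[\![s(\theta-t\bar y)]\!]\le C\ell\log m$ on $[0,s_*]$. Averaging the square over $s$ gives $s_*|\theta-t\bar y|_0\le C\ell\log m$, which proves (10).

*Step 4: the remaining part of* (6). Round $t$ in (10) to a multiple of $1/m$. There are $O(mT)$ values. For each one substitute $(\theta,\varphi)\to(\theta-ty,\varphi+tx)$. The integrand is unchanged, all variables lie in $[-T/2,T/2]$, and now $|\theta_{I_0}|_0\le2m^{0.03}$. Put
$$E=\sum_{i,j}[\![\theta_ix_j+y_i\varphi_j]\!]^2.$$

Consider first the region $E\ge m^{1.1}$. Fix the set $I_1$ of $i\in I_0$ with $|\theta_i|\le1$, which omits $o(m)$ indices of $I_0$. Integrate $e^{-\beta_1E/2}$ over the $\theta_i$ with $i\notin I_1$ using (4), then over $\varphi$ using (4) for the rows $I_1$, and last over $\theta_{I_1}$. The result is at most $C^m$. So this region contributes at most $e^{-m^{1.1}/C}$ to (6), which is negligible.

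Now let $E<m^{1.1}$, and let $E_j$ be the contribution of column $j$ to $E$. The triangle inequality and (2) give
$$m\min(\varphi_j^2,1)\le C\big(E_j+(1+x_j^2)|\theta_{I_0}|_0^2\big).$$
Summing yields $|\varphi|_0^2\le Cm^{0.1}$. The same argument for rows then yields $|\theta|_0^2\le Cm^{0.1}$. So only $O(\sqrt m)$ variables exceed $m^{-0.2}$ in modulus. There are $e^{o(m)}$ choices of these variables, and by (4) each integrates out to at most one.

On the remaining block we have $|\theta_ix_j+y_i\varphi_j|\le2m^{-0.1}$, and the norms of $x$ and $y$ have changed by a factor $1-o(1)$. For the restricted vectors,
$$\sum_{i,j}(\theta_ix_j+y_i\varphi_j)^2\ge|x|^2|\theta_\perp|^2+|y|^2|\varphi_\perp|^2,$$
where $\theta_\perp$ and $\varphi_\perp$ are the components orthogonal to $y$ and $x$. The other two directions have polynomially bounded range. Gaussian integration gives
$$e^{o(m)}(2\pi/|x|^2)^{|I|/2}(2\pi/|y|^2)^{|J|/2}.$$
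Together with the sum over $t$ and Step 1, this produces the term $\Gamma$. □

## 4. Genericity for Arbitrary Cones

Slater's condition will need no assumption on the cone. For the other properties we assume that $\mathcal N$ is thin:
$$\operatorname{vol}\{Z:|Z|\le\sqrt m,\ \operatorname{dist}(Z,\mathcal N)\le t\}\le\kappa^mt\qquad(t>0).\tag{11}$$

**Theorem 1.** *For all $\delta$, $\kappa$ and $L>0$ there are $N_0$ and $\gamma>0$ such that the following holds in model* (M) *for $N\ge N_0$ and $m\ge m_0(\delta,\kappa,L,N)$.*

(a) *For every proper cone, $\mathbb P(\operatorname{dist}(Q,\Sigma_0)\le e^{-\gamma m})\le e^{-Lm}$.*

(b) *For every proper cone satisfying* (11), *$\mathbb P(\operatorname{dist}(Q,\Sigma)\le e^{-\gamma m})\le e^{-Lm}$.*

**Remark 1.** Products of orthants, second-order cones and semidefinite cones satisfy (11) with an absolute $\kappa$. In self-dual coordinates, $Z\in\mathcal N$ means that one of the at most $m$ Jordan eigenvalues of $Z$ vanishes. These eigenvalues are Lipschitz, and adding $s$ times the identity element shifts all of them by $s$. Fubini's theorem gives (11). A change of coordinates with bounded norm and bounded inverse acts on $Z$ as a bi-Lipschitz map and only changes $\kappa$.

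**Example 1.** A lower bound on $N$ is necessary. Let $\mathcal K=\mathbb R^m_+$, $A^0=0$, $c^0=0$, $B^0=(N-1)(1,\dots,1)^T$ and $n\le m/(4N)$. Then $x=0$ is feasible, and with probability tending to one $m'\ge3n$ entries of $B$ vanish. The corresponding rows of $A$ are independent and symmetric. They cut $\mathbb R^n$ into at most $2\sum_{i<n}\binom{m'-1}{i}=o(2^{m'})$ open cells. So with probability tending to one, no $x$ satisfies these $m'$ constraints strictly, and Slater's condition fails.

Throughout this section, $C$ does not depend on $N$, $\alpha$ or $\mu$. The terms $o(m)$ may depend on them.

### 4.1. Sparse Witnesses

We need an event $\mathcal E$ on which the following holds for some constants $C$ and $\tau\in(0,1)$.

**(E)** We have $\|Q\|\le C\sqrt m$. For every $1$-witness, each of $x$ and $Y$ has at least $\tau m$ coordinates with modulus in $[\tau,1/\tau]$.

The second part follows if both vectors have distance at least $\eta\sqrt m$ from all vectors with at most $\eta m$ nonzero entries, for some constant $\eta>0$.

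**Lemma 5.** *For each $L$ there are $C$ and $\tau$ such that, for all sufficiently large $N$,* (E) *holds with probability at least $1-e^{-Lm}$.*

**Proof.** The norm bound is the usual one for matrices with bounded independent centered entries. On this event, witnesses satisfy $|w|\le C\sqrt m$.

Adding a uniform jitter of width $2\pi/h$ makes a noise vector uniform on a cube. The one-dimensional marginals of this law have bounded density [3]. Hence $\mathbb P(|\langle\xi,v\rangle-t|\le\eta)\le C\eta$ for all unit vectors $v$ and all $\eta\ge2\pi/h$. Consequently, $l\ge\delta m/2$ independent forms of this kind lie in a given ball of radius $C\eta\sqrt m$ with probability at most $(C\eta)^l$.

Suppose $Y$ is within $\eta\sqrt m$ of a vector with at most $n/4$ nonzero entries. A net for $(Y,y_0)$ has size at most $C^m\eta^{-n/4-1}$. At each net point, the dual equations hold to accuracy $C\eta\sqrt m$ with probability at most $(C\eta)^n$.

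Suppose instead that $x$ is this close to a vector supported on $J$, with $|J|\le n/4$. Since $X$ and $Y$ are $1$-Lipschitz in $Z$, we may use a net for $(x_J,x_0,y_0,Z)$ of size $C^m\eta^{-m-n/4-2}$. The primal equations have probability at most $(C\eta)^m$. The dual equations outside $J$ are independent of them and have probability at most $(C\eta)^{3n/4}$.

The total is at most $C^m\eta^{n/2-2}$. Choose $\eta$ small, and then $N$ large. □

### 4.2. The Expected Number of Witnesses

In this subsection and the next, $N\ge2$ is arbitrary and $\mathcal E$ is any event on which (E) holds. Assume (3). Let $\mathcal W_T$ be the set of $w$ with $|w|\le C\sqrt m$ for which each of $x$ and $Y$

- has norm at most $5\sqrt m$,
- has at least $\tau m/2$ coordinates of modulus at least $\tau/2$, and
- is $(\alpha,T)$-spread.

For $\mathcal V\subset\mathcal W_T$ put
$$\mathcal I(\mathcal V)=\frac1{V_{m+n}(r)}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\mathcal V}\Delta\cdot\mathbf 1\{|F|\le r',\ |g|\le mr\}\,dw\Big].$$

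Call an $(r/m)$-witness *good* if its $x$ and $Y$ are $(2\alpha,T)$-spread. On $\mathcal E$, the ball of radius $r_1=Cr/\mu$ about a good witness lies in $\mathcal W_T$, and $|g|\le mr$ on it. By Lemma 3(b), it contributes at least $V_{m+n}(r)$ to the integral. A unit segment contains the centers of at least $1/(2r_1)$ disjoint open balls of this radius. Markov's inequality gives
$$\begin{aligned}\mathbb P(\mathcal E,\ \text{some good witness has its ball in }\mathcal V)&\le\mathcal I(\mathcal V),\\ \mathbb P(\mathcal E,\ \text{there is a unit segment of good witnesses})&\le2r_1\,\mathcal I(\mathcal W_T).\end{aligned}\tag{12}$$

**Lemma 6.** *We have*
$$\mathcal I(\mathcal V)\le C^m\int_{\mathcal V}\min\{1,\ \mu^n\det(I+P/\mu)\}\,dw+m^{-n/1000}.$$

**Proof.** On $\mathcal E$ the Jacobian matrix has bounded norm, so $\Delta\le C^m$. Also $HH^T\preceq CI$, and (1) gives
$$\Delta\le\mu^n\det(P_\mu+CP/\mu)\le C^m\mu^n\det(I+P/\mu).$$

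Given $w\in\mathcal W_T$ and data in $\mathcal E$, remove the rows with $|Y_i|>m^{0.1}$ and the columns with $|x_j|>m^{0.1}$. In the remaining block, the vectors $\Xi x$ and $\Xi^TY$ have norm $O(m)$. Remove the $O(m^{0.4})$ rows and columns in which they exceed $m^{0.8}$. For the block $I\times J$ that is left, with $y=Y_I$, the entries of $\Xi_{IJ}x_J$ and $\Xi_{IJ}^Ty$ are at most $2m^{0.8}$ in modulus.

Let $\Pi_x$ and $\Pi_y$ project onto the lines through $x_J$ and $y$. The projection of $\Xi_{IJ}$ onto $(\ker\mathcal L)^\perp$ is
$$\Lambda=\Xi_{IJ}\Pi_x+\Pi_y\Xi_{IJ}-\Pi_y\Xi_{IJ}\Pi_x.$$
It has norm $O(\sqrt m)$ and entries $O(m^{-0.1})$.

Call a block *light* if it omits at most $m^{0.9}$ rows and columns and satisfies these bounds on $x_J$, $y$ and $\Lambda$. We have shown that a light block exists, and there are $e^{o(m)}$ candidates. Fix one, omitting the rows $S$ and the columns $S'$. Put $s=|S|+|S'|$, and let $F_{\rm out}$ denote the corresponding $s$ components of $F$.

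Condition on all noise outside $I\times J$, which determines $F_{\rm out}$ and $g$. Lemma 4 gives the conditional bound
$$\mathbb P(\mathcal E,\ \text{light},\ |F|\le r',\ |g|\le mr)\le\mathbf 1\{|F_{\rm out}|\le r',\ |g|\le mr\}\;e^{o(m)}\,T\,V_d(r)(\Gamma+\rho).\tag{13}$$
Here $\Lambda$ is taken from any realization in the event on the left. If there is none, the left side is zero.

We have $\Gamma\le C^m$, because $|x_J|^2,|y|^2\ge m/C$. Apply (5) to $g$, using the noise in $B$ or $c$. Then apply it to each component of $F_{\rm out}$, using the disjoint rows of $\Xi_{SJ}$ and columns of $\Xi_{IS'}$. This shows that the indicator in (13) has expectation at most $e^{o(m)}r^{s+1}$. Finally,
$$T\,V_d(r)\,r^{s+1}\le e^{o(m)}V_{m+n}(r).\tag{14}$$
Integration over $w$, with the bound for $\rho$ in Lemma 4, completes the proof. □

### 4.3. Resonant Witnesses

For $\gamma>0$ put $T_*=m^{-1.6}e^{\gamma m}$. For $T=T_*$ we have $r/m=me^{-\gamma m}$, the accuracy in Lemma 2.

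**Lemma 7.** *Given $\gamma$, $L$ and the constants in* (E), *there is $\alpha>0$, independent of $N$, with the following property. If $\gamma\le\beta_2(\alpha,\delta)\beta$, then the probability that $\mathcal E$ holds and some $me^{-\gamma m}$-witness is not good for $T_*$ is at most $e^{-Lm}$.*

**Proof.** For small $\alpha$, (E) makes $x$ and $Y$ both $(2\alpha,\tau)$-spread. So for a witness of the stated kind there is $T=2^l\tau<T_*$ such that both are $(2\alpha,T)$-spread, but one is not $(2\alpha,2T)$-spread. This witness is good for $T$. By robustness, its ball lies in
$$\mathcal V=\{w\in\mathcal W_T:\ x\text{ or }Y\text{ is not }(4\alpha,2T)\text{-spread}\}.$$

Let $S$ be an index set with $|S|\ge q$. We claim that the vectors in $\mathbb R^S$ of norm at most $5\sqrt m$ that are not $(4\alpha,2T)$-spread have volume at most
$$C^m\,T\,\alpha^{q/2}.\tag{15}$$
To see this, fix $q$ coordinates. For some $\varphi\le2T$, at least half of them violate the inequality in Definition 3. We may assume $\varphi\ge1/m$, since below this value the condition does not depend on $\varphi$. We may also round $\varphi$ to a multiple of $m^{-2}$, replacing $4\alpha$ by $5\alpha$. For each such $\varphi$, a standard Gaussian coordinate violates the inequality with probability $O(\alpha)$. A union bound proves (15).

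This handles the case of $x$. For $Y$, expand
$$\mu^n\det(I+P/\mu)=\sum_S\mu^{n-|S|}\det P_{SS}.$$
When the other coordinates of $Z$ are fixed, $\det P_{SS}$ is the Jacobian of $Z_S\mapsto Y_S$. This map is the Lipschitz gradient of a convex function, so its fibers are convex. By the area formula, the integral of its Jacobian over a set is at most the volume of the image.

A subvector of a vector that is not spread is not spread either. So (15) applies when $|S|\ge q$, while for $|S|<q$ we have $\mu^{n-|S|}\le\mu^{n/2}$. Lemma 6 yields
$$\mathcal I(\mathcal V)\le C^m\big(\mu^{n/2}+\mu^{-m}e^{\gamma m}\alpha^{q/2}\big)+m^{-n/1000}.$$
Choose $\mu$ small and then $\alpha$ small. Apply (12) and sum over the $O(m)$ values of $T$. □

**Proof of Theorem 1.** Take $\mathcal E$ from Lemma 5, with $L+1$ in place of $L$. Use Lemma 6 with $\mu=1$ and $T=T_*$. It gives $\mathcal I(\mathcal W_T)\le C^m$. Under (11) it also gives
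$$\mathcal I\big(\mathcal W_T\cap\{\operatorname{dist}(Z,\mathcal N)\le r_1\}\big)\le C^mr_1+m^{-n/1000}.$$
By (12), good witnesses of the kinds in Lemma 2 occur on $\mathcal E$ with probability at most $C^me^{-\gamma m}$. This $C$ depends only on $\delta$, $\kappa$ and $L$.

Put $\gamma=L+1+\log C$. Take $\alpha$ from Lemma 7, again with $L+1$. Finally, take $N_0$ so large that Lemma 5 applies and $\gamma\le\beta_2\log(1+h^2)$. The three exceptional probabilities add up to at most $e^{-Lm}$. □

## 5. One Random Bit for Semidefinite Programs

For small $N$, condition (3) forces $\gamma$ to be small, and we can no longer afford the factor $C^m$. We now remove it for SDP.

**Theorem 2.** *Let $\mathcal K=\mathcal S^+_k$. For all $\delta$, $\kappa$ and $N\ge2$ there is $\gamma_0>0$ such that, in model* (M), *every fixed $\gamma\in(0,\gamma_0]$ satisfies*
$$\mathbb P\big(\operatorname{dist}(Q,\Sigma)\le e^{-\gamma m}\big)\le e^{-\gamma m+o(m)}.$$

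Divide the $k$ diagonal coordinates by $\sqrt2$. Then $\langle X,Y\rangle=\frac12\operatorname{tr}XY$, the cone is self-dual, and $\mathcal N$ is the set of singular matrices. Distances change by a bounded factor. We always put these $k=o(m)$ rows into the omitted set $S$. Only (5) is used for such rows, so Sections 4.2 and 4.3 remain valid.

We use Talagrand's inequality [19]: a convex $1$-Lipschitz function of independent, uniformly bounded variables deviates from its mean by $t$ with probability at most $Ce^{-t^2/C}$. By the central limit theorem, some of the variables may also be standard Gaussians. Following Guionnet and Zeitouni [9], we apply it to spectral sums by writing a function with integrable second derivative as a difference of convex Lipschitz functions.

### 5.1. Sparse Witnesses

**Lemma 8.** *There are constants $\varepsilon,\varepsilon',\eta>0$ and an event of probability at least $1-e^{-m/C}$ on which* (E) *and the following statements hold.*

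(a) *If $Y$ has rank at most $\varepsilon k$, or at most $\varepsilon m$ nonzero coordinates, then $|A^TY-y_0c|\ge\varepsilon\sqrt m\,|(Y,y_0)|$ for all $y_0$.*

(b) *If $|(x,x_0)|=1$ and $x$ has at most $\varepsilon'm$ nonzero entries, then $x_0B-Ax$ has at most $\varepsilon k/2$ eigenvalues in $[-\eta\sqrt k,\eta\sqrt k]$.*

(c) *For every $1$-witness, $Y$ has more than $\varepsilon k$ eigenvalues above $\sqrt k/C$.*

**Proof.** The norm bound holds as before. For a fixed unit vector $(Y,y_0)$, the $n$ coordinates of $A^TY-y_0c$ are independent. Their variances are at least $1/2$ and their central fourth moments are bounded. By the Paley–Zygmund inequality, the norm is at least $\sqrt m/C$ outside an event of probability $e^{-m/C}$. The unit vectors in (a) have nets of any fixed precision with $\exp(O(\varepsilon\log(1/\varepsilon))m)$ points. This proves (a) for small $\varepsilon$.

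For (b), fix $(x,x_0)$ and put
$$W=(x_0B-Ax)/\sqrt k,\qquad M=(W-\mathrm i\eta I)^{-1},\qquad t=\operatorname{Im}\operatorname{tr}M/k.$$
Let $M_j\succeq0$ be the imaginary part of the resolvent of $W$ with row and column $j$ deleted. Let $v_j$ be column $j$ without its diagonal entry. The Schur complement formula gives
$$|M_{jj}|\le1/(v_j^TM_jv_j),\qquad|t-\operatorname{tr}M_j/k|\le1/(\eta k).$$
Given $M_j$, the quadratic form has mean at least $\operatorname{tr}M_j/k$, and its variance is $O(1/(\eta k))$ times its mean. So if $\operatorname{tr}M_j\ge k$, then $|M_{jj}|\le2$ outside an event of probability $O(1/(\eta k))$. Since $|M_{jj}|\le1/\eta$ always, we get $\mathbb E[t\,\mathbf 1_{t>2}]\le2+o(1)$, and so $\mathbb Et\le5$.

The spectral sum $2\eta kt$ bounds the number of eigenvalues of $W$ in $[-\eta,\eta]$. It is a difference of convex $O(1)$-Lipschitz functions of the noise. With $\eta=\varepsilon/100$, it exceeds $\varepsilon k/4$ with probability at most $e^{-m/C}$. Under the norm bound it is $O(k)$-Lipschitz in $(x,x_0)$. A net argument proves (b) for small $\varepsilon'$.

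Now take a $1$-witness. By (a), $Y$ has distance at least $\sqrt m/C$ from the sparse and the low-rank matrices. This proves (c), and (E) for $Y$. It follows that $X$ has corank greater than $\varepsilon k$. By (b), every sparse combination $(x_0B-Ax')/\sqrt m$ with $|(x',x_0)|\ge\sqrt m/4$ has distance at least $\sqrt m/C$ from matrices of that corank. Thus $|x-x'|\ge\sqrt m/C$ for all sparse $x'$, which proves (E) for $x$. □

### 5.2. Comparison with Gaussian Data

Fix $\mu$ and put $\bar\Delta(Z)=\mathbb E\,\Delta(A,Z)$. Since $\|H\|=O(\sqrt m)$ for every realization, formula (1) has two consequences for $\Delta$ and $\bar\Delta$. A change of $P$ of norm at most $m^{-3}$ alters them by a bounded factor. A change of $P$ of rank at most $k$ alters them by a factor $m^{O(k)}=e^{o(m)}$.

**Lemma 9.** (a) *For fixed $Z$, we have $|\log(\Delta/\bar\Delta)|\le m^{3/4}$ outside an event of probability $\exp(-m^{3/2}/C_\mu)$. This remains true, with the same $\bar\Delta$, if some noise entries are replaced by Gaussians of the same variance.*

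(b) *With probability at least $1-e^{-m}$, we have $\Delta\le e^{o(m)}\bar\Delta$ for all nonsingular $Z$ simultaneously.*

**Proof.** By (1), $\log\Delta$ is a constant plus $\sum_j\log(\mu+s_j^2)$, where the $s_j$ are the singular values of $R^{1/2}H$. This is a difference of convex $O_\mu(1)$-Lipschitz functions of the noise. Hence it has sub-Gaussian tails, and $\log\mathbb E\Delta=\mathbb E\log\Delta+O_\mu(1)$.

By the Cauchy–Binet formula, $\Delta$ is a sum of squares of polynomials that are affine in each entry of $A$. So $\mathbb E\Delta$ depends only on the means and variances of the entries. This proves (a).

For $Z=O\operatorname{diag}(\lambda)O^T$, the operator $P$ acts in the eigenbasis by entrywise multiplication with the divided differences of $t\mapsto t_+$. These lie in $[0,1]$. Such operators have an $m^{-3}$-net of size $e^{O(m\log m)}$, and the proof of (a) applies to each of them. This proves (b). □

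From now on, $\mathcal E$ is the intersection of the events in Lemma 8 and Lemma 9(b). Let $T=T_*$ satisfy (3). Let $\mathcal W'$ consist of those $w\in\mathcal W_T$ that satisfy the conclusion of Lemma 8(c) with $2C$ in place of $C$. On $\mathcal E$, this set contains the ball about every good witness, so it may replace $\mathcal W_T$ in (12).

**Lemma 10.** *With $C$ independent of $\mu$,*
$$\mathcal I(\mathcal W')\le e^{C\mu m+o(m)},\qquad\mathcal I\big(\mathcal W'\cap\{\operatorname{dist}(Z,\mathcal N)\le r_1\}\big)\le e^{C\mu m+o(m)}\,r.$$

**Proof.** We return to (13), for a fixed block $I\times J$. As before, the remainder $\rho$ contributes at most $m^{-n/1000}$. It remains to treat $\Gamma$.

*Step 1: a density of bounded mass.* Let $F_G$ be $F$ with $\Xi_{IJ}$ replaced by a standard Gaussian matrix $G$. Let $p_\mu$ be the centered Gaussian density with covariance $\mu I$, and put
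$$p(w)=\mathbb E_G\,p_\mu(F_G(w)+\mu u),\qquad\Theta(w)=\bar\Delta(Z)\,p(w).$$
Lemma 3(a) for the modified data, together with Lemma 9(a), gives
$$\mathbb E\int_{|w|\le C\sqrt m}\Theta\,dw\le e^{o(m)},\tag{16}$$
where the expectation is over the noise outside the block.

For the realization that defines $\Lambda$ in (13), put $b=F+\mu u$. Then $|b|^2/\mu\le C\mu m+o(m)$. The number $p(w)$ is the density of a centered Gaussian vector with covariance $\mathcal L\mathcal L^T+\mu I$ at the point $\mathcal L\Lambda-b$. The quadratic form of the inverse covariance at this point is at most $|\Lambda|^2+|b|^2/\mu$. Bounding the covariance determinant by the product of its diagonal entries gives
$$\Gamma\le e^{C\mu m+o(m)}\,p(w).\tag{17}$$

*Step 2: the omitted equations.* Since $p$ depends on the noise outside the block, we cannot use (5) for the indicator in (13). We average over the witness instead.

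Fix outside noise that is compatible with $\mathcal E$. Let $a_i$ and $A_j$ denote the rows and columns of $A$. For $\pi=(v,z)\in\mathbb R^{|S|+1}\times\mathbb R^{|S'|+1}$ with $|\pi|\le m^{-10}$, put $U=z_0B+\sum_{j\in S'}z_jA_j$. Define $\Phi_\pi(w)$ by
$$x\mapsto x+v_0c+\sum_{i\in S}v_ia_i,\qquad Y\mapsto(I+U)Y(I+U),\qquad X\mapsto(I+U)^{-1}X(I+U)^{-1}.$$
This bijection preserves complementarity and $\mathcal N$. Up to a translation, it differs from the identity by a map with Lipschitz constant $O(m^{-9})$. Its Jacobian is therefore $1+o(1)$, and by the chain rule it changes $P$ by $O(m^{-9})$. The Gaussian formula for $p$ shows that $\log p$ is $O(m^2)$-Lipschitz on $\{|w|\le C\sqrt m\}$. Hence $\Phi_\pi$ changes $\Theta$ by a bounded factor there.

Fix $w$ within distance one of $\mathcal W'$. Consider the map that sends $\pi$ to the value of
$$\big((Ax+\sqrt mX)_S,\ c^Tx;\quad(A^TY)_{S'},\ \langle B,Y\rangle\big)\tag{18}$$
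at $\Phi_\pi(w)$. For fixed $z$, the first group is affine in $v$. Its matrix is the Gram matrix of the $a_i$ and $c$, which is at least $\varepsilon^2mI$ by Lemma 8(a).

The second group depends only on $z$. Its derivative at zero has quadratic form $\operatorname{tr}(UYU)$. By Lemma 8(b) and (c), the spans of the eigenvectors for the large eigenvalues of $Y$ and of $U^2$ intersect nontrivially. So this form is at least $k^{3/2}|z|^2/C$. The derivative varies by $o(1)$ on the parameter ball.

Thus (18) is injective in $\pi$, its Jacobian is at least one in modulus, and its image has diameter at most one. The conditions $|F_{\rm out}|\le r'$ and $|g|\le mr$ confine (18) to the $O(mr)$-neighborhood of a line. Hence they hold for a fraction at most $m^{O(s)}r^{s+1}=e^{o(m)}r^{s+1}$ of the parameters. Changing variables by $\Phi_\pi$ and averaging over $\pi$, we obtain
$$\int_{\mathcal W'}\mathbf 1\{|F_{\rm out}|\le r',\ |g|\le mr\}\,\Theta\,dw\le e^{o(m)}r^{s+1}\int_{|w|\le C\sqrt m}\Theta\,dw.\tag{19}$$
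The first assertion follows from (13), (14), (16), (17), (19) and Lemma 9(b).

*Step 3: the small eigenvalue.* Suppose the left side of (19) is restricted to $\operatorname{dist}(Z,\mathcal N)\le r_1$. Then the right side may be restricted to those $Z$ with an eigenvalue $\lambda_1$ of modulus at most $3r_1$.

In spectral coordinates, $dZ$ has density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$. Fix the eigenvectors, the other eigenvalues and $x$, and let $\lambda_1$ range over $[-m^{-10},m^{-10}]$. This changes $P$ by an operator of rank at most $k$, so it changes $\Theta$ by a factor $e^{o(m)}$. The density is the modulus of a polynomial of degree less than $k$ in $\lambda_1$. By Markov's polynomial inequality, its maximum on this interval is at most $Ck^2$ times its mean.

The restricted integral is therefore at most $e^{o(m)}r_1$ times the integral of $\Theta$ over a slightly larger ball. This proves the second assertion. □

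**Proof of Theorem 2.** Choose $\alpha$ as in the proof of Lemma 7 for $\gamma=L=1$. The same $\alpha$ then works for all smaller $\gamma$. Choose $\gamma_0\le\min(1,\beta_2\beta)$ so small that $\mathbb P(\mathcal E^c)\le e^{-\gamma_0m}$. For $\gamma\le\gamma_0$, Lemmas 2, 7 and 10 and the bounds (12) give
$$\mathbb P\big(\operatorname{dist}(Q,\Sigma)\le e^{-\gamma m}\big)\le e^{-\gamma_0m}+e^{-m}+e^{-\gamma m+C\mu m+o(m)}.$$
The parameter $\mu$ in Lemma 10 is arbitrary, and $C$ does not depend on it. □

## 6. Deciding Feasibility Exactly

**Corollary 1.** *There is a deterministic algorithm that decides feasibility of* (P) *and of* (D) *for every integer SDP instance and behaves as follows in model* (M) *with integer $Q^0$.*

(a) *For every fixed $N\ge2$ and large $m$, it uses polynomially many bit operations with probability at least $1-e^{-m/C}$.*

(b) *For every fixed $N\ge N_1(\delta,\kappa)$, its expected number of bit operations is polynomial in $m$.*

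**Proof.** We use the two-stage scheme of Tang and Lim [20], which rests on quantities of Freund and Vera [7]. Put
$$f_P=\max_{\|(x,x_0)\|_\infty=1}\min\{\lambda_{\min}(x_0B-Ax),\,x_0\},\qquad f_D=\max_{\|x\|_\infty=1}\min\{\lambda_{\min}(-Ax),\,c^Tx\}.$$
If $f_P\ne0$, then (P) is feasible exactly when $f_P>0$. If $f_D\neq0$, then by separation (D) is feasible exactly when $f_D<0$. Each number is the largest of $O(n)$ maxima of concave functions over boxes. The ellipsoid method [8] computes both to accuracy $2^{-m^2}$ in polynomial time.

Suppose $|f_P|\le\varepsilon$ with $\varepsilon=2^{1-m^2}$. Take a maximizer and replace $x_0$ by $\max(x_0,\varepsilon)$. This shows that a change of the data of size $m^{O(1)}\varepsilon$ makes (P) feasible. On the other hand, the minimax theorem over the whole box gives $Y\succeq0$ and $t\ge0$ with
$$\operatorname{tr}Y+t=1,\qquad\sum_j|\operatorname{tr}A_jY|+|\operatorname{tr}BY+t|\le\varepsilon.$$
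Then $\operatorname{tr}Y\ge m^{-O(1)}$, and another change of that size makes (P) infeasible. Hence $\operatorname{dist}(Q,\Sigma_0)\le m^{O(1)}\varepsilon$. The same conclusion holds if $|f_D|\le\varepsilon$: the maximizer nearly certifies infeasibility of (D), and the minimax pair nearly solves $\operatorname{tr}A_jY=tc_j$ for all $j$.

So both signs are determined outside the exceptional events of Theorems 1 and 2. If a sign is not determined, write the semidefinite variable as $UU^T$ and sum the squares of the equations. Feasibility becomes the existence of a real zero of one quartic polynomial in at most $3m$ variables. By Renegar [15], this can be decided in $e^{C_0m}$ times polynomially many bit operations, with $C_0$ absolute. Theorem 2 gives (a), and Theorem 1(a) with $L=C_0$ gives (b). □

## 7. Conclusion

When the number of variables is proportional to the dimension of the cone, and the unperturbed data are not much larger than the noise, genericity does not require continuous data. A constant number of random bits per entry gives Slater's condition for feasible programs over every proper cone. For the standard cones it also gives unique, nondegenerate and strictly complementary solutions. For SDP a single bit is enough. In each case the properties are stable within a radius $e^{-O(m)}$.

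The proofs use both restrictions in (M), as well as noise in all of $A$, $B$ and $c$. They do not cover $n=o(m)$, unperturbed data of arbitrary size, or structured families in which only the objective is random.

## References

[1] Alizadeh F, Haeberly JA, Overton ML (1997) Complementarity and nondegeneracy in semidefinite programming. *Math. Programming* 77:111–128.

[2] Amelunxen D, Bürgisser P (2015) Probabilistic analysis of the Grassmann condition number. *Found. Comput. Math.* 15:3–51.

[3] Ball K (1989) Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, Vol. 1376 (Springer, Berlin), 251–260.

[4] Campos M, Jenssen M, Michelen M, Sahasrabudhe J (2025) The singularity probability of a random symmetric matrix is exponentially small. *J. Amer. Math. Soc.* 38:179–224.

[5] Dunagan J, Spielman DA, Teng S-H (2011) Smoothed analysis of condition numbers and complexity implications for linear programming. *Math. Programming* 126:315–350.

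[6] Dür M, Jargalsaikhan B, Still G (2017) Genericity results in linear conic programming—A tour d'horizon. *Math. Oper. Res.* 42:77–94.

[7] Freund RM, Vera JR (1999) Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system. *Math. Programming* 86:225–260.

[8] Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

[9] Guionnet A, Zeitouni O (2000) Concentration of the spectral measure for large matrices. *Electron. Comm. Probab.* 5:119–136.

[10] Halász G (1977) Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8:197–211.

[11] Kahn J, Komlós J, Szemerédi E (1995) On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8:223–240.

[12] Kneser M (1956) Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* 66:88–110.

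[13] Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29:341–346.

[14] Pataki G, Tunçel L (2001) On the generic properties of convex optimization problems in conic form. *Math. Programming* 89:449–457.

[15] Renegar J (1992) On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13:255–299.

[16] Renegar J (1994) Some perturbation theory for linear programming. *Math. Programming* 65:73–91.

[17] Rudelson M, Vershynin R (2008) The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218:600–633.

[18] Schurr SP, Tits AL, O'Leary DP (2007) Universal duality in conic convex optimization. *Math. Programming* 109:69–88.

[19] Talagrand M (1995) Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81:73–205.

[20] Tang T, Lim L-H (2026) Semidefinite programming is almost always polynomial time. Preprint, arXiv:2612.27844.

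[21] Tikhomirov K (2020) Singularity of random Bernoulli matrices. *Ann. of Math.* 191:593–634.
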